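# The memory needed by stopping rules that bound the mean integrated squared error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel estimate of a density $f$ is to have mean integrated squared error $w$, and a stopping rule must find the least sample size that achieves this. Martinsek (1992) solved the problem as $w\to0$ for densities with two derivatives, and pointed out the need for a rule that can be updated recursively. We ask how much such a rule must remember between observations. The rule may randomize and read a clock, the final estimate may use the whole sample, and the kernel is a fixed smooth symmetric density with compact support. If $f''$ is square integrable, one bit of memory is necessary and sufficient for all of Martinsek's conclusions. On the Sobolev class of order $s$, $1<s<2$, the least memory of an efficient procedure is $w^{-(1/s-1/2)}$ bits, up to logarithmic factors. The lower bound holds for any final estimate and is witnessed by one fixed density. Within a scale of weighted Sobolev classes, two derivatives are exactly what bounded memory requires.

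*AMS subject classifications.* Primary 62G07, 62L12; secondary 62G20, 68W27.

*Key words and phrases.* Density estimation, stopping rule, assigned risk, finite memory, recursive procedure, lower bound.

## 1. Introduction and summary

Let $X_1,X_2,\ldots$ be independent observations from a density $f$ on the line. Fix a symmetric probability density $K$ with compact support and three continuous derivatives, and put $K_h=h^{-1}K(\cdot/h)$, $\rho=\int K^2$ and $k_2=\int t^2K(t)\,dt$. The kernel estimate with bandwidth $h$ is

$$\hat f_n(x|h)=\frac1n\sum_{i=1}^nK_h(x-X_i).\tag{1.1}$$

Write $\|\cdot\|$ for the $L^2$ norm and, for real $n\ge1$, let

$$B(h)=\|f-K_h*f\|^2,\qquad M(n,h)=B(h)+\frac{\rho}{nh},\qquad R(n)=\inf_{h>0}M(n,h).\tag{1.2}$$

The mean integrated squared error (MISE) of (1.1) differs from $M(n,h)$ by at most $\|f\|^2/n$, which is $o(R(n))$. Thus $R(n)$ is asymptotically the smallest MISE of (1.1). If $f$ lies in the Sobolev space $H^2$ and $\theta=\|f''\|^2$, then $R(n)\sim(c_K\theta^{1/4}/n)^{4/5}$, where $c_K=(5/4)^{5/4}k_2^{1/2}\rho$. A MISE of $w$ therefore calls for the sample size

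$$n_w^*=\lceil c_K\theta^{1/4}w^{-5/4}\rceil.\tag{1.3}$$

Martinsek (1992) replaced $\theta$ in (1.3) by a running estimate. He assumed that $f$ is bounded and that $f''$ is uniformly continuous and square integrable. For the resulting stopping time $T_w$, and the integrated squared error $\mathrm{ISE}_w$ of the terminal kernel estimate, he proved that as $w\to0$,

$$T_w/n_w^*\to1\ \text{ a.s.},\qquad E(T_w)/n_w^*\to1,\tag{1.4}$$

$$\mathrm{ISE}_w/w\to1\ \text{ a.s.},\qquad E(\mathrm{ISE}_w)/w\to1.\tag{1.5}$$

His rule goes back to the entire sample at every step. He remarked that a recursive estimate of $f''$ would be preferable, but that (1.4) and (1.5) were not available for rules of that kind. Our purpose is to find how far one can go in this direction.

We measure a recursion by the size of its state. A stopping rule $T$ has *memory $m$* if it can be written as

$$S_t=\Phi_t(S_{t-1},X_t,U),\qquad T=\inf\{t:S_t=\text{stop}\},\tag{1.6}$$

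where $S_t$ takes at most $2^m$ values besides the absorbing value "stop". Here $S_0$ is fixed, and the random element $U$, independent of the data, holds all randomization. The measurable maps $\Phi_t$ may depend on $t$ and $w$, so the clock is free. A rule that tracks a recursive estimate of $f''$ on a finite grid, to finite precision, is an example. Only the decision to stop is constrained. The final estimate is computed once, and may be any measurable $L^2$-valued function of $X_1,\ldots,X_T$ and $U$.

We first describe a rule with memory one. Put $\lambda=\log(1/w)$. Our procedures are defined for small $w$ in the sequence $w_p=e^{-\sqrt p}$, $p=1,2,\ldots$. For other $w$ we use the procedure belonging to the largest $w_p\le w$. Let

$$J=\lceil\lambda^{1/7}\rceil,\quad b=J^{-1/2},\quad r=\Big\lfloor\frac{\lambda}{4J+2}\Big\rfloor,\quad L=(4J+2)r,\quad \alpha=\frac1{2\|K''\|_\infty},\quad\kappa=r\alpha^2b^5.$$

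Form a list of length $L$ by writing down, $r$ times each, the functions

$$g_j^\pm(x)=\tfrac12\{1\pm\alpha K''(j-x/b)\},\qquad |j|\le J.\tag{1.7}$$

A *trial* uses $L$ consecutive observations, one for each entry of the list. An observation $X$ matched with the entry $g$ is accepted with probability $g(X)$, by an independent coin toss. The trial *succeeds* if all $L$ observations are accepted. Next let $\eta=\lambda^{-1/4}$, $I=\lceil\lambda^{1/2}\rceil$ and

$$n_i=\lceil c_K(i\eta)^{1/4}w^{-5/4}\rceil,\qquad \nu_i=\lceil 2^Le^{\kappa i\eta}\rceil.\tag{1.8}$$

For $i=1,\ldots,I$, run $\nu_i$ consecutive trials, beginning with observation $n_i+1$. We shall see that they end before time $n_{i+1}$. Stop at the end of the first successful trial, or at time $n_{I+1}$ if there is none. Use the bandwidth $5\rho/(4wT_w)$.

The rule has to remember only whether the current trial has had a rejection. It never holds an estimate of $\theta$.

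**Theorem 1.** *The procedure just described has memory one and satisfies (1.4) and (1.5) for every density $f\in H^2$. No family of rules with memory zero satisfies $T_w/n_w^*\to1$ in probability for every smooth density.*

Here and below, *smooth* means infinitely differentiable with compact support.

We now weaken the assumption on $f$. A *weight* is a function $\Psi$ that equals 1 on $[0,1]$ and for which, on $[1,\infty)$, $\Psi(t)/t^4$ is nonincreasing and $\Psi(t)/t^\gamma$ is nondecreasing for some $\gamma>2$. With $\varphi_g(t)=\int e^{itx}g(x)\,dx$, put

$$\|g\|_\Psi^2=\frac1{2\pi}\int\Psi(|t|)\,|\varphi_g(t)|^2\,dt,$$

and let $\mathcal F_\Psi$ be the class of densities for which this is finite. Call $\Psi$ *rough* if $\Psi(t)/t^4\to0$. If $\Psi$ is not rough, $\mathcal F_\Psi$ is the class in Theorem 1. Define $N_w$ and $m_w^*$ by

$$\Psi(N_w)=1/w,\qquad m_w^*=N_w^2\,w^{1/2}.\tag{1.9}$$

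Then $m_w^*\to\infty$ for every rough weight. The densities in $H^s$, $1<s<2$, correspond to $\Psi(t)=t^{2s}$ for $t\ge1$, and then $m_w^*=w^{-(1/s-1/2)}$.

**Theorem 2.** *Let $\Psi$ be rough. Let $T_w$ have memory $m(w)$, and let $\tilde f_w$ be any final estimate. Let $n(w)\ge1/w$ satisfy $n(w)=o(N_w/w)$, and suppose that for each smooth density $f$ there is a constant $x_f$ with*

$$P_f\{T_w>x_f\,n(w)\}\to0.\tag{1.10}$$

*If*

$$\liminf_{w\to0}\frac{n(w)\,m(w)^{1/2}}{N_w/w}<\infty,\tag{1.11}$$

*then there is a density $f\in\mathcal F_\Psi$, supported in $[0,1]$, such that*

$$\limsup_{w\to0}P_f\{T_w<\infty,\ \|\tilde f_w-f\|^2>Aw\}=1\qquad\text{for every }A.\tag{1.12}$$

*In particular, (1.12) holds for some such $f$ if $T_w/n_w^*\to1$ in probability at all smooth densities and $\liminf m(w)/m_w^*<\infty$.*

For a converse we need a form of (1.4) that makes sense when $\theta=\infty$. Call a procedure *efficient* at $f$ if it satisfies (1.5) and

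$$R(T_w)/w\to1\ \text{ a.s.},\qquad R(E\,T_w)/w\to1.\tag{1.13}$$

When $f\in H^2$, (1.13) is equivalent to (1.4).

**Theorem 3.** *For every rough weight $\Psi$ there is a two-stage procedure with memory $O(m_w^*\log^9(1/w))$ that is efficient at every $f\in\mathcal F_\Psi$. Its final estimate is (1.1), with a bandwidth held in that memory.*

Thus efficiency on $\mathcal F_\Psi$ is possible with bounded memory if and only if $\Psi$ is not rough, that is, if and only if $\mathcal F_\Psi$ is the class of densities in $H^2$. On $H^s$, $1<s<2$, the least memory is $w^{-(1/s-1/2)+o(1)}$ bits. We have not determined the exact logarithmic factor. The rule in Theorem 1 marks the limit of what is possible; it converges too slowly to be recommended in practice.

**Remark 1.** The memory in Theorem 2 is needed even when the true density is smooth. Suppose the state is a binary string of variable length, and that at each smooth density its length stays at most $m(w)$ with probability tending to one. Alter the rule so that it never stops after an overflow. The altered rule has memory $m(w)+1$ and still satisfies (1.10). When it stops it agrees with the original, so (1.12) carries over.

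**Remark 2.** If $m(w)$ is bounded, (1.11) is automatic. On $H^s$, $1<s<2$, a rule with bounded memory that controls the MISE therefore cannot satisfy (1.10) with any $n(w)=o(w^{-1-1/(2s)})$. Since $w^{-1-1/(2s)}$ is the worst-case order of the sample size on a ball of $H^s$, such a rule gains no common factor tending to infinity at smooth densities.

Sequential estimation with assigned MISE has been studied from the minimax standpoint by Efromovich (1989, 1995), without restrictions on memory. The second paper shows that sharp adaptation to an unknown Sobolev order is possible exactly when the order is known to within a factor of two. That obstruction is absent for $1<s<2$, as Theorem 3 confirms, so the failure in Theorem 2 is caused by memory alone. Quan and Lin (2022) bound the memory needed for a one-pass nonparametric estimate itself, whereas here the estimate is unconstrained. Berg, Ordentlich and Shayevitz (2023) survey inference with finite memory.

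Our proofs borrow from that literature. The use of a clock and of rare runs in place of stored statistics goes back to Cover (1969). Lemma 3 below follows the scheme of Diakonikolas, Gouleakis, Kane and Rao (2019) for testing uniformity. They bound the information gained per observation, and control conditional means given a state by exponential inequalities. Their unrestricted bound corresponds in our setting to a memory of only $(m_w^*)^{1/2}$, and their sharper bound concerns samples smaller than the number of cells, which is not the case here. The trade-off in (1.11) has the form attained, up to a logarithm, by the uniformity test of Canonne and Yang (2024). The random projections in Theorem 3 are a Gaussian version of the sketch of Alon, Matias and Szegedy (1999).

## 2. Proof of Theorem 1

Two lemmas about fixed sample sizes will serve both here and in Section 4. In them $f\in\mathcal F_\Psi$ for some weight $\Psi$, so that $\varphi_f$ is integrable and $f$ is bounded. Positive constants $c,C$ may depend on $f$, $K$ and $\Psi$, and may change from line to line.

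An event is *negligible* if its probability is $O(w^q)$ for every $q$. Since $w_{p+1}/w_p\to1$, the limits in Theorems 1 and 3 need be proved only along $(w_p)$. Along this sequence, negligible events almost surely occur only finitely often.

**Lemma 1.**

(a) *We have $c\min(h^4,1)\le B(h)\le Ch^2$, and hence $R(n)\ge cn^{-4/5}$.*

(b) *We have $|hB'(h)|\le CB(h)$.*

(c) *If $\Psi$ is rough, then $B(1/N_w)=o(w)$.*

(d) *If $f\in H^2$, then $B(h)\le k_2^2\theta h^4/4$, and the ratio of the two sides tends to 1 as $h\to0$.*

**Proof.** By Parseval's identity,

$$B(h)=\frac1{2\pi}\int\{1-\varphi_K(ht)\}^2|\varphi_f(t)|^2\,dt.$$

The function $1-\varphi_K(u)$ is positive for $u\ne0$ and tends to 1 at infinity. It is at most $k_2u^2/2$, and is equivalent to this at 0. Hence it lies between constant multiples of $\min(u^2,1)$. This gives (a), since $|\varphi_f|\ge1/2$ near 0 and $\int t^2|\varphi_f|^2<\infty$. Dominated convergence gives (d).

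Next, $|\varphi_K'(u)|\le k_2|u|$, and $u\varphi_K'(u)$ is bounded because $xK(x)$ has an integrable derivative. So $|u\varphi_K'(u)|\le C\{1-\varphi_K(u)\}$, which yields (b).

Finally, for $N\ge1$ the function $\Psi(N)\min\{(t/N)^4,1\}$ is at most $\Psi(|t|)$. For rough $\Psi$ it tends to 0 pointwise as $N\to\infty$, and (c) follows by dominated convergence. □

**Lemma 2.** *Let $\int|D|\le2$ and $\|D\|^2\le n$. Put $\xi_i=D(\cdot-X_i)-D*f$ and $\bar\xi=n^{-1}\sum_{i\le n}\xi_i$. For each $g\in L^2$ and $u\ge1$, with probability at least $1-(n+4)e^{-u}$,*

$$|\langle g,\bar\xi\rangle|\le\frac{Cu\|g\|}{\sqrt n},\qquad\Big|\,\|\bar\xi\|^2-\frac{\|D\|^2}n\Big|\le\frac{Cu^{3/2}(1+\|D\|)}n.\tag{2.1}$$

*The constant depends only on $\|f\|_\infty$.*

**Proof.** We use the inequality of Freedman (1975). If a martingale starts at 0, has increments bounded by $a$, and has total conditional variance at most $V$, then its final value exceeds $\sqrt{2Vu}+2au$ in modulus with probability at most $2e^{-u}$.

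We have $|\langle g,\xi_i\rangle|\le2\sqrt n\|g\|$, and Young's inequality gives $E\langle g,\xi_i\rangle^2\le4\|f\|_\infty\|g\|^2$. The first bound follows.

For the second, let $Z_j=\xi_1+\cdots+\xi_j$, so that

$$n^2\|\bar\xi\|^2=\sum_{j\le n}\|\xi_j\|^2+2\sum_{j\le n}\langle Z_{j-1},\xi_j\rangle.$$

Expanding the square shows that each $\|\xi_j\|^2$ is within $12\|f\|_\infty$ of $\|D\|^2$. Also $E\|Z_j\|\le\sqrt j\|D\|$, and changing one observation changes $\|Z_j\|$ by at most $2\|D\|$. By the bounded differences inequality, $\max_{j\le n}\|Z_j\|\le z:=3\|D\|\sqrt{nu}$ except with probability $ne^{-u}$.

Apply Freedman's inequality to the martingale with increments $\langle Z_{j-1},\xi_j\rangle1\{\|Z_{j-1}\|\le z\}$, using the preceding bounds conditionally with $g=Z_{j-1}$. Except with probability $2e^{-u}$, its final value is at most $Cu\sqrt n\,z=3Cu^{3/2}n\|D\|$ in modulus. □

Take $D=K_h$, $g=K_h*f-f$ and $u=\lambda^2$. Then (2.1) bounds the difference between $\|\hat f_n(\cdot|h)-f\|^2$ and $M=M(n,h)$ by $C\lambda^3\{(M/n)^{1/2}+1/n\}$. Moreover $nM\ge cn^{1/5}$ by Lemma 1(a). Consequently, outside a negligible event,

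$$\Big|\frac{\|\hat f_n(\cdot|h)-f\|^2}{M(n,h)}-1\Big|\le C\lambda^3w^{1/10}\tag{2.2}$$

holds simultaneously on any given set of $w^{-O(1)}$ pairs $(n,h)$ with $w^{-1}\le n\le w^{-2}$ and $\rho/h\le n$. For such pairs the squared error never exceeds $2\rho/h+2\|f\|^2\le Cw^{-2}$. Negligible events therefore contribute $o(w)$ to its expectation.

**Proof of Theorem 1.** We first compute the probability that a trial succeeds. Let

$$e_j=(K_b*f'')(jb)=b^{-3}E\,K''(j-X_1/b).$$

We claim that

$$b\sum_{|j|\le J}e_j^2\to\theta.\tag{2.3}$$

By Jensen's inequality, the linear map $g\mapsto(b^{1/2}(K_b*g)(jb))_{|j|\le J}$ from $L^2$ to $\ell^2$ has squared norm at most $\sup_x\sum_jK(j-x)<\infty$. If $g$ is continuous with compact support, the norm of its image tends to $\|g\|$, because $b\to0$ and $Jb\to\infty$. By density the same is true for every $g\in L^2$, and in particular for $f''$.

By (1.7), $Eg_j^+(X_1)\,Eg_j^-(X_1)=(1-\alpha^2b^6e_j^2)/4$. The trials are independent, and each succeeds with probability

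$$\pi_w=2^{-L}\prod_{|j|\le J}(1-\alpha^2b^6e_j^2)^r=:2^{-L}e^{-\kappa\theta_w}.\tag{2.4}$$

By (2.3), $\max_jb^6e_j^2=O(b^5)\to0$. Taking logarithms in (2.4) and using (2.3) again, we find that $\theta_w\to\theta$.

Now $\kappa$ has exact order $\lambda^{1/2}$, and $2^L\le w^{-0.7}$. For small $w$ it follows that $L\nu_i\le1/w$ for all $i\le I$, whereas $n_{i+1}-n_i\ge cw^{-5/4}/\lambda$. So the $i$th group of trials fits in $(n_i,n_{i+1}]$, as was asserted.

If $i\eta\le\theta_w-\eta$, the $i$th group contains a success with probability at most $\nu_i\pi_w\le2e^{-\kappa\eta}$. The first $i$ with $i\eta\ge\theta_w+\eta$ is at most $I$ for small $w$. Its group contains no success with probability at most $\exp(-\nu_i\pi_w)\le\exp(-e^{\kappa\eta})$. Hence, outside an event of probability at most

$$(2I+1)e^{-\kappa\eta}\le\exp(-c\lambda^{1/4}),\tag{2.5}$$

the rule stops in a group with $|i\eta-\theta_w|\le2\eta$. In that case $T_w/n_w^*=1+o(1)$, with a nonrandom bound on the error. In all cases,

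$$c\lambda^{-1/16}\le T_w/n_w^*\le C\lambda^{1/16}.\tag{2.6}$$

The bound (2.5) is summable along $(w_p)$ and is smaller than every power of $1/\lambda$. This proves (1.4).

Put $h(n)=5\rho/(4wn)$. By Lemma 1(d),

$$M(n,h(n))\le\frac{4w}5+\frac w5\Big(\frac{n_w^*}n\Big)^4,$$

and $M(n,h(n))/w\to1$ when $n/n_w^*\to1$. So $M(T_w,h(T_w))/w$ is $1+o(1)$ outside the event in (2.5), and by (2.6) it never exceeds $C\lambda^{1/4}$. It therefore tends to 1 almost surely and in mean. Applying (2.2) to the pairs $(n,h(n))$, $n_1\le n\le n_{I+1}$, gives (1.5).

It remains to exclude memory zero. Given $U$, such a rule stops at the first $t$ for which $X_t$ falls in a set $A_t$. Therefore $P_f(T\le n\mid U)$ lies between $q_f/2$ and $q_f$, where $q_f=\min\{1,\sum_{t\le n}\int_{A_t}f\}$. If $f_2\le2f_1$, it follows that

$$P_{f_2}(T\le n)\le4P_{f_1}(T\le n).\tag{2.7}$$

Choose smooth densities $f_2$ and $g$ with $\|g''\|>3\|f_2''\|$, and let $f_1=(f_2+g)/2$. Then $f_2\le2f_1$ and $\|f_1''\|>\|f_2''\|$. Take $n$ midway between the two values of $n_w^*$. If $T_w/n_w^*\to1$ in probability at both densities, the left side of (2.7) tends to 1 and the right side to 0, which is impossible. □

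## 3. Proof of Theorem 2

The main step is again a lemma for a fixed sample size. Let $f_0$ be a density, and let $P_0$ refer to sampling from it. Let $A_1,\ldots,A_N$ be disjoint sets with $0<\int_{A_j}f_0\le\beta/N$. Suppose that $g_j$ vanishes off $A_j$, that $|g_j|\le a\le1/2$ and that $\int g_jf_0=0$. For $\varepsilon\in\{-1,1\}^N$ put

$$f_\varepsilon=f_0\Big(1+\sum_j\varepsilon_jg_j\Big).$$

Under $Q$, the vector $\varepsilon$ is drawn uniformly and the observations are then drawn from $f_\varepsilon$.

**Lemma 3.** *Let $n\ge N^2$ and $\sigma=na^2/N\le1$. There is a constant $C$, depending only on $\beta$, such that every rule $T$ with memory $m$ satisfies*

$$Q(T>n)\,\log\frac1{P_0(T>n)}\le C(1+\sigma^2m),\tag{3.1}$$

*with the convention $0\cdot\infty=0$, and every estimate $\hat\varepsilon\in\{-1,1\}^N$ based on $X_1,\ldots,X_n,U$ satisfies*

$$Q\big(\#\{j:\hat\varepsilon_j\ne\varepsilon_j\}<N/4\big)\le C(\sigma+1/N).\tag{3.2}$$

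**Proof.** Fix $t\le n$ and a value of $U$, and work under $Q$. The likelihood factors over the cells $A_j$. Given $X_1,\ldots,X_t$, the signs are therefore independent, with means

$$Y_j=\tanh V_j,\qquad V_j=\sum_{i\le t}\operatorname{artanh}g_j(X_i).$$

Let $\mathcal L$ record, for each $i\le t$, which cell contains $X_i$, if any. The cell probabilities do not depend on $\varepsilon$, so $\mathcal L$ is independent of $\varepsilon$. Given $\mathcal L$, the $Y_j$ are independent and have mean zero. Let $G$ be the event that no cell contains more than $2\beta n/N$ of the first $t$ observations. The binomial Chernoff bound gives

$$Q(G^c)\le Ne^{-\beta n/(3N)}\le Ne^{-\beta N/3}\le C/N.\tag{3.3}$$

Given $\mathcal L$ and $\varepsilon_j$, the terms of $V_j$ that come from $A_j$ are independent and bounded by $2a$. Their means are at most $2a^2$ in modulus. Indeed, the conditional mean of $g_j(X_i)$ is $\varepsilon_j\int g_j^2f_0/\int_{A_j}f_0$, and $|\operatorname{artanh}x-x|\le x^2$ for $|x|\le1/2$. On $G$, Hoeffding's inequality now yields

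$$Q(|Y_j|>4\beta\sigma+y\mid\mathcal L)\le2\exp\{-y^2/(16\beta\sigma)\},\qquad y>0.$$

Since $\sigma\le\sqrt\sigma$, each $Y_j$ is conditionally centered and sub-Gaussian with scale $C\sqrt\sigma$. By independence, on $G$,

$$E(e^{z\cdot Y}\mid\mathcal L)\le e^{C_1\sigma|z|^2/2},\qquad z\in\mathbb R^N,\tag{3.4}$$

where $C_1$ depends only on $\beta$.

For a state $v$ with $p_v=Q(S_t=v\mid\mathcal L)>0$, let $y_v=E(Y\mid S_t=v,\mathcal L)$. By Jensen's inequality and (3.4), $p_ve^{z\cdot y_v}\le e^{C_1\sigma|z|^2/2}$ on $G$. The choice $z=y_v/(C_1\sigma)$ gives

$$|y_v|^2\le2C_1\sigma\log(1/p_v).$$

There are at most $2^{m+1}$ states, so $\sum_vp_v|y_v|^2\le C\sigma(m+1)$ on $G$. Off $G$ we use $|Y|^2\le N$ and (3.3). Since $S_t$ is a function of $X_1,\ldots,X_t$, we have $E(\varepsilon\mid S_t)=E(Y\mid S_t)$. One more use of Jensen's inequality gives

$$E\,|E(\varepsilon\mid S_t)|^2\le C(\sigma m+1).\tag{3.5}$$

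Let $d_t$ be the Kullback–Leibler divergence of the law of $S_t$ under $Q$ from its law under $P_0$. Given $S_t$, the next observation has density $f_0$ under $P_0$, and density $f_0\{1+\sum_jE(\varepsilon_j\mid S_t)g_j\}$ under $Q$. The divergence between these two densities is at most their chi-squared distance, which is at most $\beta a^2N^{-1}|E(\varepsilon\mid S_t)|^2$. As $S_{t+1}$ is a function of $(S_t,X_{t+1})$, the chain rule and (3.5) give

$$d_{t+1}\le d_t+Ca^2N^{-1}(\sigma m+1).$$

Hence $d_n\le C(\sigma^2m+1)$. Averaging over $U$ gives the same bound for the laws of $(U,S_n)$. The event $\{T>n\}$ is determined by $S_n$. The divergence between Bernoulli laws with means $q$ and $p$ is at least $q\log(1/p)-\log2$, and (3.1) follows.

For (3.2), take $t=n$. By (3.3) and (3.4), $E|Y|^2\le C(\sigma N+1)$. Thus $\sum_j|Y_j|\le N/4$ except with probability $C(\sigma+1/N)$. When this inequality holds, the number of errors has conditional mean at least $3N/8$ and conditional variance at most $N/4$, given the data and $U$. Chebyshev's inequality finishes the proof. □

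**Proof of Theorem 2.** Let $\mathcal X$ be the closure, in $\|\cdot\|_\Psi$, of the smooth densities supported in $[0,1]$. It is a complete metric space, and convergence in it implies convergence in $L^2$ and in $L^1$. Its members are densities in $\mathcal F_\Psi$ supported in $[0,1]$. For a positive integer $A$, let $\mathcal G_A$ consist of those $f\in\mathcal X$ for which

$$P_f\{T_w\le n,\ \|\tilde f_w-f\|^2>Aw\}>1-1/A\tag{3.6}$$

for some $w<1/A$ and some integer $n$. Any $f\in\bigcap_A\mathcal G_A$ satisfies (1.12). By Baire's theorem, it suffices to show that each $\mathcal G_A$ is open and dense.

If (3.6) holds, it still holds with the event $\{T_w\le n,\ \|\tilde f_w-f\|>\sqrt{Aw}+\tau\}$, for some $\tau>0$. Sampling from $g$ instead of $f$ changes the probability of this event by at most $n\int|f-g|$. So (3.6) holds for all $g\in\mathcal X$ near $f$, and $\mathcal G_A$ is open.

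To prove density, fix a smooth $f_0\in\mathcal X$ and $\delta\in(0,1)$. Choose an interval $[x_0,x_0+d]$ on which $f_0$ is bounded away from zero. Choose an infinitely differentiable $\psi$, supported in $(0,1)$, with $\int\psi=0$ and $\|\psi\|=1$. Put $N=\lfloor\delta N_w\rfloor$ and

$$\psi_j(x)=\Big(\frac{5Aw}d\Big)^{1/2}\psi\Big(\frac{N(x-x_0)}d-j+1\Big),\qquad f_\varepsilon=f_0+\sum_{j=1}^N\varepsilon_j\psi_j.$$

The $\psi_j$ have disjoint supports, and $\|\psi_j\|^2=5Aw/N$. For small $w$, every $f_\varepsilon$ is a smooth density in $\mathcal X$. The definition of a weight gives $\Psi(t)\le\Psi(N)\{1+(t/N)^4\}$ and $\Psi(N)\le\delta^2/w$. Therefore

$$\|f_\varepsilon-f_0\|_\Psi^2\le\Psi(N)\big\{\|f_\varepsilon-f_0\|^2+N^{-4}\|f_\varepsilon''-f_0''\|^2\big\}\le5A\delta^2(1+d^{-4}\|\psi''\|^2).\tag{3.7}$$

Apply Lemma 3 to the $N$ equal subintervals of $[x_0,x_0+d]$, with $g_j=\psi_j/f_0$, with $a$ a constant multiple of $\sqrt w$, and with $n=\lceil\max(1,x_{f_0})\,n(w)\rceil$. We have $n\ge1/w\ge N_w^2\ge N^2$. Also $\sigma$ has exact order $n(w)w/N_w$, so $\sigma\to0$.

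By (1.11), $\sigma^2m(w)$ is bounded along some sequence $w\to0$. By (1.10), $P_0(T_w>n)\to0$. Hence (3.1) shows that $Q(T_w>n)\to0$ along that sequence.

We finish with the usual reduction to estimating signs. On $\{T_w\le n\}$, let $\hat\varepsilon_j$ be the sign of $\langle\tilde f_w-f_0,\psi_j\rangle$. Put $\hat\varepsilon_j=1$ if this inner product is zero or if $T_w>n$. On $\{T_w\le n\}$, Bessel's inequality gives

$$\|\tilde f_w-f_\varepsilon\|^2\ge\frac{5Aw}N\,\#\{j:\hat\varepsilon_j\ne\varepsilon_j\}.$$

By (3.2), $Q\{T_w\le n,\ \|\tilde f_w-f_\varepsilon\|^2>Aw\}\to1$ along the sequence. So some $f_\varepsilon$ lies in $\mathcal G_A$. Since $\delta$ in (3.7) is arbitrary, $\mathcal G_A$ is dense.

The last assertion of the theorem is the case $n(w)=w^{-5/4}$, for which $n(w)w/N_w=(m_w^*)^{-1/2}\to0$. □

## 4. Proof of Theorem 3

We first define the procedure. Write $N=N_w$, and note that $w^{-1/4}\le N\le w^{-1/\gamma}$. Put

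$$n_0=\lceil w^{-5/4}/\lambda\rceil,\qquad k=\lceil\lambda^6m_w^*\rceil,\qquad\mathcal H=\{w^{2/3}(1+1/\lambda)^j:j=0,1,\ldots\}\cap(0,1].$$

The set $\mathcal H$ has $O(\lambda^2)$ members. For $h\in\mathcal H$ let $D_h=K_{1/N}-K_{1/N}*K_h$. Then $\int|D_h|\le2$, and $\|D_h\|^2\le4\rho N\le n_0$ for small $w$. Let $U$ consist of independent two-sided Brownian motions $W_1,W_2,\ldots$, and for $j\le k$ set

$$\zeta_{j,h}(x)=\int D_h(y-x)\,dW_j(y)=-\int D_h'(y-x)W_j(y)\,dy.$$

During the first $n_0$ observations, keep one running sum for each pair $(j,h)$. Its $i$th term is $\zeta_{j,h}(X_i)$, clipped to $[-1/w,1/w]$ and rounded toward zero to a multiple of $w^3$. Each sum occupies $O(\lambda)$ bits, so together they occupy $O(\lambda^9m_w^*)$ bits. At time $n_0$, let $z_{j,h}$ be the sum divided by $n_0$, and form

$$\hat B(h)=\frac1k\sum_{j=1}^kz_{j,h}^2-\frac{\|D_h\|^2}{n_0}.\tag{4.1}$$

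Let $T_w$ be the least integer $n\in(n_0,w^{-2}]$ such that

$$\hat B(h)+\rho/(nh)\le w\quad\text{for some }h\in\mathcal H,\tag{4.2}$$

and let $\hat h$ be the least such $h$. If there is no such $n$, take $T_w=\lfloor w^{-2}\rfloor$ and $\hat h=w^{2/3}$. Storing $(T_w,\hat h)$ until time $T_w$ takes $O(\lambda)$ bits. The final estimate is $\hat f_{T_w}(\cdot|\hat h)$.

**Lemma 4.** *For each $f\in\mathcal F_\Psi$ there are numbers $\tau_w\to0$ such that, outside a negligible event,*

$$|\hat B(h)-B(h)|\le\tau_w\{B(h)+w\}\qquad\text{for all }h\in\mathcal H.\tag{4.3}$$

**Proof.** All bounds below are uniform in $h\in\mathcal H$. We have $D_h*f=K_{1/N}*(f-K_h*f)$, and convolutions commute. Young's inequality and Lemma 1(c) therefore give

$$0\le B(h)^{1/2}-\|D_h*f\|\le2B(1/N)^{1/2}=o(\sqrt w).\tag{4.4}$$

Let $a_h=n_0^{-1}\sum_{i\le n_0}D_h(\cdot-X_i)$. By Lemma 2 with $g=D_h*f$ and $u=\lambda^2$, outside a negligible event,

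$$\Big|\,\|a_h\|^2-\frac{\|D_h\|^2}{n_0}-\|D_h*f\|^2\Big|\le C\lambda^2\Big(\frac{B(h)}{n_0}\Big)^{1/2}+\frac{C\lambda^3\sqrt N}{n_0}=o(1)\{B(h)+w\}.\tag{4.5}$$

The last step uses $\sqrt N\le w^{-1/(2\gamma)}$ and $\gamma>2$. In particular, $\|a_h\|^2\le C\{B(h)+w+N/n_0\}$.

Given the data, each $\zeta_{j,h}(X_i)$ is centered normal with variance at most $4\rho w^{-1/2}$. So the event that any term is clipped is negligible. When none is clipped, rounding changes (4.1) by $O(w^2)$.

Given the data, the exact averages $n_0^{-1}\sum_i\zeta_{j,h}(X_i)$, $j\le k$, are independent centered normal variables with variance $\|a_h\|^2$. We use the standard bound $P(|\chi_k^2-k|>2\sqrt{ku}+2u)\le2e^{-u}$ [Laurent and Massart (2000), Lemma 1], with $u=\lambda^2\le k$. Outside a negligible event, it gives

$$\Big|\frac1k\sum_jz_{j,h}^2-\|a_h\|^2\Big|\le\frac{C\lambda}{\sqrt k}\Big\{B(h)+w+\frac N{n_0}\Big\}+O(w^2).\tag{4.6}$$

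Since $\sqrt k\ge\lambda^3Nw^{1/4}$, we have $\lambda N/(n_0\sqrt k)\le w/\lambda$. Also $\lambda/\sqrt k\to0$. Combining (4.4)–(4.6) proves (4.3). □

**Proof of Theorem 3.** Let $G_w$ be the event (4.3). We work on $G_w$, where the $o(1)$ terms below have nonrandom bounds.

By Lemma 1(a), $M(\lfloor w^{-2}\rfloor,w^{2/3})=O(w^{4/3})$. So (4.2) has a solution for small $w$, and (4.3) gives

$$R(T_w)\le M(T_w,\hat h)\le(1+o(1))w.\tag{4.7}$$

Since $R(n_0+1)\ge c\lambda^{4/5}w$, this forces $T_w-1>n_0$. Thus (4.2) fails at $n=T_w-1$, and

$$M(T_w-1,h)\ge(1-o(1))w\tag{4.8}$$

for every $h\in\mathcal H$.

We extend (4.8) to all $h>0$. For $h\in[w^{2/3},1]$ it follows from Lemma 1(b), since some member of $\mathcal H$ is within a factor $1+1/\lambda$ of $h$. For $h>1$ we have $B(h)\ge c$. At $h=w^{2/3}$ we have $B(h)=o(w)$, so the term $\rho/\{(T_w-1)h\}$ alone is at least $(1-o(1))w$. That term only increases for smaller $h$.

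Now (1.2) implies

$$R(n)/x\le R(xn)\le R(n)\qquad(x\ge1).\tag{4.9}$$

From (4.7)–(4.9), both $R(T_w)/w$ and $M(T_w,\hat h)/w$ equal $1+o(1)$ on $G_w$. As $G_w^c$ is negligible, the first limit in (1.13) follows.

Because $R$ is monotone, we also have $R(E(T_w\mid G_w))/w\to1$. Since $1\le T_w\le w^{-2}$ always, $E(T_w)/E(T_w\mid G_w)\to1$. The second limit in (1.13) now follows from (4.9).

Finally, apply (2.2) to all pairs $(n,h)$ with $n_0<n\le w^{-2}$ and $h\in\mathcal H$. Outside a negligible event, $\mathrm{ISE}_w=(1+o(1))M(T_w,\hat h)=(1+o(1))w$. In all cases $\mathrm{ISE}_w\le Cw^{-2}$. This gives both parts of (1.5). □

## References

Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. System Sci.* **58** 137–147.

Berg, T., Ordentlich, O. and Shayevitz, O. (2023). Statistical inference with limited memory: A survey. arXiv:2312.15225.

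Canonne, C. L. and Yang, J. Q. (2024). Simpler distribution testing with little memory. In *SIAM Symposium on Simplicity in Algorithms*. arXiv:2311.01145.

Cover, T. M. (1969). Hypothesis testing with finite statistics. *Ann. Math. Statist.* **40** 828–835.

Diakonikolas, I., Gouleakis, T., Kane, D. M. and Rao, S. (2019). Communication and memory efficient testing of discrete distributions. In *Proc. 32nd Conference on Learning Theory*. arXiv:1906.04709.

Efromovich, S. (1989). On sequential nonparametric estimation of a density. *Theory Probab. Appl.* **34** 228–239.

Efromovich, S. (1995). Sequential nonparametric estimation with assigned risk. *Ann. Statist.* **23** 1376–1392.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

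Martinsek, A. T. (1992). Using stopping rules to bound the mean integrated squared error in density estimation. *Ann. Statist.* **20** 797–806.

Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.
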